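# Non-Clashing Teaching with Negative Examples: Tight Bounds for Treewidth

Claude

*Autonomous unpublished manuscript*

## Abstract

Non-clashing teaching, due to Kirkpatrick et al. [ALT 2019] and Fallat et al. [JMLR 2023], is the optimal model of collusion-free batch teaching. Bhore et al. [ICLR 2026] considered the problem of computing the non-clashing teaching dimension of a set of closed neighborhoods in a graph. They gave FPT algorithms parameterized by the treedepth when all examples are positive, and by the vertex cover number when negative examples are allowed. They expected W[1]-hardness for treewidth.

In this work, we prove that the problem is FPT parameterized by the treewidth even when negative examples are allowed. Our algorithm runs in $2^{\mathtt{tw}^{O(\log \mathtt{tw})}}\cdot n^{O(1)}$ time, and this dependence is optimal under the ETH, already for vertex integrity. The positive variant turns out to be harder: its optimal dependence is double-exponential. We also show that the general problem is NP-hard on graphs of bounded clique-width and, for balls of radius 2, on graphs of bounded treedepth.

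## 1 Introduction

In machine teaching, a teacher who knows the target concept chooses a few labeled examples from which a learner identifies it. To exclude coding tricks, one usually imposes the collusion-avoidance criterion of Goldman and Mathias [GM96]. No batch model meeting this criterion uses fewer examples than *non-clashing teaching* [KSZ19, FKS+23].

Let $\mathcal C\subseteq 2^X$ be a concept class over a finite domain $X$. A teaching map $T$ assigns a set $T(C)\subseteq X$ of examples to each $C\in\mathcal C$, and its size is $\max_C|T(C)|$. It is a *non-clashing teaching map* (NCTM) if
$$(T(C)\cup T(C'))\cap(C\triangle C')\neq\emptyset\qquad\text{for all distinct }C,C'\in\mathcal C.$$
The least size of an NCTM is $\mathrm{NCTD}(\mathcal C)$. Requiring $T$ to be *positive*, that is, $T(C)\subseteq C$ for all $C$, gives $\mathrm{NCTD}^+(\mathcal C)$.

Computing either dimension is NP-hard [KSZ19], which has led to the study of concept classes defined by structured graphs. For balls, the positive variant is FPT parameterized by the vertex cover number when all balls are present [CCMR24], and by the vertex integrity in general, but it is W[1]-hard parameterized by the pathwidth [GKMR25].

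The closest work to ours is that of Bhore, Khazaliya, and Mc Inerney [BKM26] on closed neighborhoods. They proved that the positive variant is FPT parameterized by the treedepth, and the general variant by the vertex cover number. For the general variant, they left vertex integrity, treedepth, and treewidth open. Khazaliya and Kuske [KK26] then showed that the tight bounds in planar graphs are $\mathrm{NCTD}\le 2$ and $\mathrm{NCTD}^+\le 4$, and that both problems are NP-hard there. To our knowledge, the vertex cover algorithm has remained the strongest FPT result with negative examples.

### 1.1 Our Contributions

We study the following problem from [BKM26], along with its variant N-NCTD$^+$, which asks whether $\mathrm{NCTD}^+(\mathcal B)\le k$.

> **N-NCTD**
>
> **Input:** A graph $G$, a family $\mathcal B\subseteq\{N[v]\mid v\in V(G)\}$, and an integer $k\ge1$.
>
> **Question:** Does $\mathcal B$ admit an NCTM of size at most $k$?

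Our main result is that **N-NCTD can be solved in $2^{\mathtt{tw}(G)^{O(\log \mathtt{tw}(G))}}\cdot|V(G)|^{O(1)}$ time** (Theorem 5). Treewidth, treedepth, vertex integrity, and vertex cover number satisfy $\mathtt{tw}\le\mathtt{td}\le\mathtt{vi}\le\mathtt{vc}+1$. Hence, this settles all three open parameterizations, and it excludes the W[1]-hardness expected in [BKM26] unless FPT = W[1].

In Section 2, we show that this running time is optimal under the Exponential Time Hypothesis (ETH), whereas N-NCTD$^+$ requires double-exponential time (Theorem 3). We also show that, unless P = NP, the result extends neither to clique-width nor to balls of radius 2 (Theorem 4). The latter resolves the treedepth and treewidth entries for the NCTD of balls in [BKM26, Table 1].

In Section 3, we give the algorithm, which applies to every concept class whose incidence graph has bounded treewidth (Theorem 6 and Corollary 10). The obstacle is that a negative example may lie anywhere in the graph. We overcome it by showing that, in every NCTM, only boundedly many concepts have all their positive examples in a given bag. Besides the concepts in the bag, only these need to be tracked there.

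Finally, in Section 4, we prove the bounds on the solution size that the algorithms use. Table 1 gives an overview.

**Table 1.** Known and new results. CN stands for closed neighborhoods.

| | NCTD CN | NCTD$^+$ CN | NCTD Balls |
|---|---|---|---|
| Vertex cover | FPT [BKM26] | FPT [BKM26] | ? |
| Vertex integrity | FPT (Th. 5) | FPT [BKM26] | ? |
| Treedepth | FPT (Th. 5) | FPT [BKM26] | para-NP-hard (Th. 4) |
| Treewidth | FPT (Th. 5) | FPT (Cor. 10) | para-NP-hard (Th. 4) |
| Clique-width | para-NP-hard (Th. 4) | para-NP-hard (Th. 4) | para-NP-hard (Th. 4) |
| Dependence on $\mathtt{tw}$ (ETH) | $2^{\mathtt{tw}^{\Theta(\log\mathtt{tw})}}$ | $2^{2^{\Theta(\mathtt{tw})}}$ | – |

## 2 Algorithmic Lower Bounds

All the lower bounds in this section go through one auxiliary problem. First, we fix terminology. An element of $(T(C)\cup T(C'))\cap(C\triangle C')$ *distinguishes* $C$ and $C'$. We write $T^+(C):=T(C)\cap C$ and $T^-(C):=T(C)\setminus C$. The *incidence graph* $I(\mathcal C)$ is the bipartite graph on $X\cup\mathcal C$ in which $x$ is adjacent to $C$ if $x\in C$. The vertex integrity $\mathtt{vi}(G)$ is the minimum, over $S\subseteq V(G)$, of $|S|$ plus the order of a largest component of $G-S$. Logarithms are binary, and $[n]:=\{1,\dots,n\}$.

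> **Selection**
>
> **Input:** A graph $\Gamma$, a finite set $L$, and sets $\emptyset\ne L_a\subseteq S_a\subseteq L$ for all $a\in V(\Gamma)$.
>
> **Question:** Can one choose $\ell_a\in L_a$ for all $a$ so that, for each edge $ab$, we have $\ell_a\notin S_b$ or $\ell_b\notin S_a$?

An *addressing* of $\Gamma$ of length $r$ over a set $\Sigma$ assigns an $r$-element set $A_a\subseteq\Sigma$ to each vertex $a$ so that
$$A_a\not\subseteq A[b]:=\bigcup_{b'\in N_\Gamma[b]}A_{b'}\qquad\text{whenever }a\notin N_\Gamma[b].$$
Addressings let us encode the edges of $\Gamma$ through a small separator, in the spirit of the set representation technique of [FGK+24, CCMR24]. We obtain them from superimposed codes [KS64]. The encoding of variables and clauses below follows [BKM26].

**Lemma 1.** *From a 3-SAT formula of size $n$, one can compute in polynomial time an equivalent instance of Selection with $N:=|V(\Gamma)|=O(n)$ and $|L|=30$, together with*

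1. *an addressing with $r=O(\sqrt{\log N})$ and $|\Sigma|=2^{O(\sqrt{\log N})}$, and*
2. *an addressing with $r=O(\log N)$ and $|\Sigma|=O(\log N)$.*

*Proof.* By the standard linear-size transformation of [Tov84], assume that each clause has at most three literals, on distinct variables, and that each variable occurs at most three times. Let $\Gamma$ be the variable–clause incidence graph, which has maximum degree at most 3.

Give each vertex at most three numbered *options*. The options of a variable are its truth values, and each *blocks* the clauses in which it makes a literal false. The options of a clause are its literals, and each blocks its variable. The formula is satisfiable if and only if each vertex can choose an option so that no two vertices block each other.

Greedily compute a coloring $\chi:V(\Gamma)\to[10]$ in which vertices at distance at most 2 have different colors. Set $L:=[10]\times[3]$ and
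$$L_a:=\{(\chi(a),o)\mid o\text{ is an option of }a\},$$
$$S_b:=L_b\cup\{(\chi(a),o)\mid a\in N_\Gamma(b)\text{ and option }o\text{ of }a\text{ blocks }b\}.$$
The colors in $N_\Gamma[b]$ are distinct. So, for an edge $ab$, we have $(\chi(a),o)\in S_b$ exactly when option $o$ of $a$ blocks $b$. This proves the equivalence.

For the addressings, take integers $m,q$ with $(q/16)^m\ge N$, and let $r:=4m$. At most $\binom{4m}{m}q^{3m}\le 16^mq^{3m}\le q^r/N$ words of $[q]^r$ agree with a given word in $m$ or more coordinates. We can thus greedily assign words to the $N$ vertices so that any two agree in fewer than $m$ coordinates. Regard the word of $a$ as an $r$-element subset $A_a$ of $\Sigma:=[r]\times[q]$. If $a\notin N_\Gamma[b]$, then $|A_a\cap A[b]|\le4(m-1)<r$.

For 1., take $m=\lceil\sqrt{\log N}\rceil$ and $q=2^{m+4}$. For 2., take $m=\lceil\log N\rceil$ and $q=32$. In both cases $q^r=N^{O(1)}$, so the greedy search takes polynomial time. ∎

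Next, we turn an instance of Selection with an addressing of length $r$ into a concept class $\mathcal C$. Let $k:=r+1$.

1. The domain contains $L$ and two *shared* elements $\sigma^0,\sigma^1$ for each $\sigma\in\Sigma$.
2. For each vertex $a$, write $A_a=\{\sigma_1,\dots,\sigma_r\}$ and define elements $e^a_{i,j}$ for $i\in[k]$ and $j\in\mathbb Z_4$. If $i\le r$ and $j\in\{0,1\}$, then $e^a_{i,j}:=\sigma_i^j$. All the others are new elements, called *private* to $a$.
3. For each $a$ and $z\in\mathbb Z_4^k$, there is a concept, called a *guard*,
$$g^a_z:=(S_a\setminus L_a)\ \cup\ \{\sigma^0,\sigma^1\mid\sigma\in A[a]\setminus A_a\}\ \cup\ \bigcup_{i\in[k]}\{e^a_{i,z_i},e^a_{i,z_i+1}\}.$$
4. For each $a$ and $z\in\mathbb Z_4^k$ with $z_k=0$, there is a concept $h^a_z:=g^a_z\cup L_a$, called a *selector*.

The $5\cdot4^r$ concepts defined for $a$ form the *gadget* of $a$. Each of them contains a private element of $a$, so different gadgets are disjoint.

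An *extension* of $\mathcal C$ is obtained by adding any number of new domain elements, each of which belongs to all or none of the concepts of any one gadget. The next proof uses the edge-counting argument behind the average-degree lower bound on the NCTD [KSZ19, FKS+23].

**Lemma 2.** *For every extension $\mathcal C'$ of $\mathcal C$, the following are equivalent: (i) the Selection instance has a solution; (ii) $\mathrm{NCTD}^+(\mathcal C')\le k$; (iii) $\mathrm{NCTD}(\mathcal C')\le k$.*

*Proof.* We keep the same names for the extended concepts. Clearly, (ii) implies (iii).

To show that (i) implies (ii), take a solution $(\ell_a)$ and define the positive map
$$T(g^a_z):=\{e^a_{i,z_i}\mid i\in[k]\},\qquad T(h^a_z):=\{e^a_{i,z_i}\mid i\in[r]\}\cup\{\ell_a\}.$$
Consider two guards, or two selectors, of $a$, with indices $z,z'$ and $z_i\ne z'_i$. If neither $e^a_{i,z_i}$ nor $e^a_{i,z'_i}$ distinguishes them, then $z_i=z_i'+1$ and $z_i'=z_i+1$, which is impossible in $\mathbb Z_4$. A guard and a selector of $a$ are distinguished by $\ell_a$. The private element $e^a_{k,z_k}$ distinguishes $g^a_z$ from all concepts of other gadgets.

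This leaves two selectors $h^a_z,h^b_{z'}$ with $a\ne b$. If $ab$ is an edge, then $\ell_a$ or $\ell_b$ distinguishes them. Otherwise, some $\sigma_i\in A_a$ is not in $A[b]$. The element $e^a_{i,z_i}$ is private to $a$ or a copy of $\sigma_i$, so it is not in $h^b_{z'}$ and distinguishes the pair.

To show that (iii) implies (i), let $T$ be an NCTM of size at most $k$, and fix $a$. Call two guards, or two selectors, of $a$ *close* if their indices differ by $\pm1$ in one coordinate and agree elsewhere. Their symmetric difference is then $\{e^a_{i,0},e^a_{i,2}\}$ or $\{e^a_{i,1},e^a_{i,3}\}$ for that coordinate $i$. The close pairs containing a fixed concept have pairwise disjoint symmetric differences. Hence, each example of that concept distinguishes at most one of them.

There are $k4^k$ close pairs of guards, and the guards have at most $k4^k$ examples in total. All these examples are therefore needed for close pairs, and none lies in $L_a$. Since $g^a_z\triangle h^a_z=L_a$, every selector has an example in $L_a$. The $4^r$ selectors have at most $r4^r$ further examples, and they form $r4^r$ close pairs. Consequently, each selector has exactly one example in $L_a$, and its other examples are of the form $e^a_{i,j}$ with $i\le r$.

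Let $\ell_a$ be the example of $h^a_{\mathbf 0}$ in $L_a$, and consider an edge $ab$. As $A_a\subseteq A[b]$, the concepts $h^a_{\mathbf 0}$ and $h^b_{\mathbf 0}$ agree on each $e^a_{i,j}$ with $i\le r$: both contain it if $j\in\{0,1\}$, and neither does otherwise. The same holds for each $e^b_{i,j}$ with $i\le r$. Thus, $\ell_a$ or $\ell_b$ distinguishes them, which means that $\ell_a\notin S_b$ or $\ell_b\notin S_a$. ∎

Let $G(\mathcal C)$ be obtained from $I(\mathcal C)$ by turning each gadget into a clique, and let $\mathcal B(\mathcal C)$ consist of the closed neighborhoods of its concept vertices. Then $\mathcal B(\mathcal C)$ is an extension of $\mathcal C$.

**Theorem 3.** *Unless the ETH fails, there is no algorithm that*

1. *solves N-NCTD in $2^{\mathtt{vi}(G)^{o(\log\mathtt{vi}(G))}}\cdot|V(G)|^{O(1)}$ time;*
2. *solves N-NCTD$^+$ in $2^{2^{o(\mathtt{vi}(G))}}\cdot|V(G)|^{O(1)}$ time;*
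3. *computes $\mathrm{NCTD}(\mathcal C)$ in $2^{2^{o(\mathtt{td}(I(\mathcal C)))}}\cdot(|X|+|\mathcal C|)^{O(1)}$ time.*

*Proof.* We start from the instance of Lemma 1. Each reduction takes polynomial time, and in each case the stated algorithm would solve 3-SAT in $2^{N^{o(1)}}$ time.

For 1., use the first addressing and output $(G(\mathcal C),\mathcal B(\mathcal C),k)$. This is correct by Lemma 2. After deleting $L$ and the $2|\Sigma|$ shared elements, each component has at most $5\cdot4^r+4k$ vertices. Thus, the vertex integrity is at most some $p=2^{O(\sqrt{\log N})}$, and $p^{o(\log p)}=N^{o(1)}$.

For 3., use the second addressing and output $\mathcal C$, which has $5\cdot 4^rN=N^{O(1)}$ concepts. Delete $L$ and the shared elements from $I(\mathcal C)$. In each remaining component, at most $4k$ private elements form a vertex cover. Hence, $\mathtt{td}(I(\mathcal C))=O(\log N)$.

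For 2., use the second addressing with a smaller gadget. Start with the vertex set $L\cup\Sigma$. For each $a$, with $A_a=\{\sigma_1,\dots,\sigma_r\}$, let $B^a_0:=\emptyset$, $B^a_i:=\{\sigma_i\}$ for $i\in[r]$, and $B^a_k:=L_a$. Add a clique on $v^a_0,\dots,v^a_k$, and join $v^a_i$ to $(S_a\cup A[a])\setminus B^a_i$. Let $\mathcal B$ consist of all the sets $N[v^a_i]$. The vertex integrity is at most $|L|+|\Sigma|+k+1=O(\log N)$.

Since $N[v^a_i]=N[v^a_0]\setminus B^a_i$, a positive NCTM $T$ must give $N[v^a_0]$ an example in each of $B^a_1,\dots,B^a_k$. If its size is at most $k$, then $T(N[v^a_0])=A_a\cup\{\ell_a\}$ with $\ell_a\in L_a$. For an edge $ab$, both $N[v^a_0]$ and $N[v^b_0]$ contain $A_a\cup A_b$. So $\ell_a$ or $\ell_b$ distinguishes them, and $(\ell_a)$ is a solution.

Conversely, given a solution, assign $A_a\cup\{\ell_a\}$ to $N[v^a_0]$. For $i\ge1$, assign to $N[v^a_i]$ the same set with its element of $B^a_i$ replaced by $v^a_0$. For $i<j$, the example of $N[v^a_i]$ in $B^a_j$ distinguishes it from $N[v^a_j]$. For $i\ge1$, the example $v^a_0$ distinguishes $N[v^a_i]$ from the neighborhoods of all other cliques. Lastly, $N[v^a_0]$ and $N[v^b_0]$ are distinguished by $\ell_a$ or $\ell_b$ if $ab$ is an edge, and by an element of $A_a\setminus A[b]$ otherwise. ∎

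We now apply Lemma 2 with addresses of length 1.

**Theorem 4.** *The following problems are NP-hard:*

1. *N-NCTD and N-NCTD$^+$ with $k=2$, on graphs whose clique-width is at most an absolute constant;*
2. *deciding whether $\mathrm{NCTD}(\mathcal B)\le2$ for a set $\mathcal B$ of balls of radius 2 in a graph of treedepth at most 64.*

*Proof.* We reduce from bin packing with sizes given in unary and total item size equal to total bin capacity. This problem contains 3-Partition and is NP-hard [GJ79]. Split each item into as many *units* as its size, and each bin into as many *cells* as its capacity.

Let $\Gamma$ be the complete bipartite graph with the cells on one side and the units and items on the other. Let $L:=\bar U\cup\bar K\cup\bar B$, where these sets contain a copy $\bar u$, $\bar c$, and $\bar b$ of each unit $u$, cell $c$, and bin $b$, respectively. Set

- $L_c:=\bar U$ and $S_c:=L\setminus\{\bar c,\bar b\}$ for each cell $c$ of a bin $b$;
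- $L_u:=\bar K$ and $S_u:=\bar K\cup\{\bar u\}$ for each unit $u$;
- $L_i:=\bar B$ and $S_i:=\bar B\cup\{\bar u\mid u\text{ is a unit of }i\}$ for each item $i$.

The constraints say exactly this: if a cell $c$ of bin $b$ chooses $\bar u$, then $u$ chooses $\bar c$ and the item containing $u$ chooses $\bar b$. In a solution, the cells thus choose distinct units, which gives a bijection between cells and units. All units of an item correspond to cells of one bin, so we obtain a packing. Conversely, a packing gives such a bijection, and hence a solution.

Construct $\mathcal C$ from the addressing $A_a:=\{a\}$, so that $k=2$. Let $\mathcal C^*:=\{C\triangle(\bar K\cup\bar B)\mid C\in\mathcal C\}$. The concepts of $\mathcal C^*$ meet $L$ as follows.

| Gadget of | Selectors | Guards |
|---|---|---|
| cell $c$ of bin $b$ | $\{\bar c,\bar b\}\cup\bar U$ | $\{\bar c,\bar b\}$ |
| unit $u$ | $\{\bar u\}\cup\bar B$ | $\{\bar u\}\cup\bar K\cup\bar B$ |
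| item $i$ | $\{\bar u : u\text{ in }i\}\cup\bar K$ | $\{\bar u : u\text{ in }i\}\cup\bar K\cup\bar B$ |

Call an edge of $I(\mathcal C^*)$ *local* if it comes from a set written in braces in this table, or if it joins a concept of the gadget of $a$ to an element $e^a_{i,j}$. The other edges form five complete bipartite graphs. Their element sides are $\bar U$, $\bar K$, $\bar B$, the shared elements of the cells, and the shared elements of the units and items.

Let $G_0$ have the vertices of $I(\mathcal C^*)$, the local edges, and a clique on each gadget. Call the 20 concepts of the gadget of $a$ together with the 8 elements $e^a_{i,j}$ the *cluster* of $a$. Each component of $G_0$ belongs to a single bin $b$ or a single item $i$. Deleting $\bar b$ or the cluster of $i$, respectively, leaves pieces with at most 29 vertices: one cluster and one element of $L$. Hence, $\mathtt{td}(G_0)\le 57$.

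For 1., note that $G(\mathcal C)$ is obtained from $G_0$ by six bipartite complementations. Five of them add the complete bipartite graphs, and the last is between the concept vertices and $\bar K\cup\bar B$. Bounded treewidth implies bounded clique-width [CO00], and a bounded number of bipartite complementations preserves bounded clique-width [KLM09]. The claim follows from Lemma 2.

For 2., subdivide each local edge of $G_0$ once. For each of the five complete bipartite graphs, add a *hub* adjacent to all its vertices. Add a sixth hub adjacent to all concept vertices. The treedepth is at most $57+1+6=64$. Let $\mathcal B$ consist of the balls of radius 2 centered at the concept vertices.

The domain elements in such a ball are exactly those of its concept in $\mathcal C^*$. The ball contains all concept vertices. It contains a subdivision vertex or a hub if and only if that vertex has a neighbor in the gadget of the center. Thus, after taking the symmetric difference of every ball with $\bar K\cup\bar B$, we obtain an extension of $\mathcal C$. This operation preserves symmetric differences between concepts, and hence the NCTD, so Lemma 2 applies. ∎

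## 3 Fixed-Parameter Algorithms for Treewidth

In this section, we match the lower bounds of Theorem 3. Recall that a *tree decomposition* $(\mathcal T,\beta)$ of a graph assigns a bag $\beta(s)$ of vertices to each node $s$ of a tree $\mathcal T$. The nodes whose bags contain a vertex $v$ must form a non-empty subtree $\mathcal T_v$, and the subtrees of adjacent vertices must intersect. The width is the largest bag size minus one.

**Theorem 5.** *N-NCTD can be solved in $2^{\mathtt{tw}(G)^{O(\log\mathtt{tw}(G))}}\cdot|V(G)|^{O(1)}$ time.*

We derive Theorem 5 from a result for arbitrary concept classes.

**Theorem 6.** *Given $\mathcal C\subseteq2^X$, an integer $k\ge1$, and a tree decomposition of $I(\mathcal C)$ with bags of size at most $w$, one can decide whether $\mathrm{NCTD}(\mathcal C)\le k$ in $2^{(2+w/k)^{O(k)}}\cdot n^{O(1)}$ time, where $n$ is the input size. The same holds for $\mathrm{NCTD}^+$.*

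Fix such a decomposition $(\mathcal T,\beta)$. By duplicating nodes, assume that $\mathcal T$ has maximum degree at most 3. Until the proof of Theorem 6 is complete, vertices and neighborhoods refer to $I(\mathcal C)$. Set
$$\lambda:=\big(\mathrm e(1+w/k)\big)^k,\qquad M:=w+\lfloor(2kw+1)\lambda^2\rfloor.$$
Since $k\le2^k$ and $w\le(1+w/k)^k$, we have $M=(2+w/k)^{O(k)}$.

The first lemma bounds the number of concepts that the algorithm tracks at a node. Its proof ends with the random-subset argument for Tuza's set-pair inequality [Tuz87].

**Lemma 7.** *Let $T$ be an NCTM of size at most $k$. For every node $s$, at most $(2kw+1)\lambda^2$ concepts $C$ satisfy $T^+(C)\subseteq\beta(s)$.*

*Proof.* The bag $\beta(s)$ has at most $\binom{w+k}{k}\le\lambda$ subsets $P$ of size at most $k$. So it suffices to show that each family $\mathcal F_P:=\{C\mid T^+(C)=P\}$ has at most $(2kw+1)\lambda$ members. All members of $\mathcal F_P$ contain $P$, so any two of them are distinguished by a negative example.

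As $I(\mathcal C)$ has treewidth less than $w$, it has an orientation with out-degrees at most $w$. Let $O(C)\subseteq C$ be the set of out-neighbors of a concept $C$. Define a digraph on $\mathcal F_P$ with an arc from $C$ to $C'$ whenever $C'$ is an out-neighbor of an element of $T^-(C)$. Its out-degrees are at most $kw$, so its underlying graph is $2kw$-degenerate. It therefore has an independent set $\mathcal F$ with $|\mathcal F|\ge|\mathcal F_P|/(2kw+1)$.

Take distinct $C,C'\in\mathcal F$. Up to exchanging them, there is an element $x\in T^-(C)\cap C'$. By independence, the edge $xC'$ is oriented toward $x$. Thus,
$$T^-(C)\cap O(C')\neq\emptyset.\tag{1}$$

Let $R\subseteq X$ contain each element independently with probability $p:=w/(w+k)$. For $C\in\mathcal F$, consider the event that $O(C)\subseteq R$ and $T^-(C)\cap R=\emptyset$. By (1), these events are pairwise disjoint. Since $O(C)$ and $T^-(C)$ are disjoint, each event has probability at least
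$$p^w(1-p)^k=(1+k/w)^{-w}(1+w/k)^{-k}\ge1/\lambda.$$
Hence, $|\mathcal F|\le\lambda$. ∎

The algorithm cannot afford to guess the identities of these concepts or of their examples, so it records only how they look from the bag. For an edge $ss'$ of $\mathcal T$, the *$s$-side* is the component of $\mathcal T-ss'$ containing $s$. A vertex $v$ *points* from $s$ to $s'$ if $\mathcal T_v$ lies in the $s'$-side. Each $v\notin\beta(s)$ points to exactly one neighbor of $s$. The *position* of $v$ at $s$ is
$$\pi_s(v):=\begin{cases}v&\text{if }v\in\beta(s),\\ (s',\,N(v)\cap\beta(s))&\text{if }v\text{ points from }s\text{ to }s'.\end{cases}$$
A position also records whether $v$ is an element or a concept. We only use positions that some vertex attains.

An element position and a concept position at $s$ are *decisive* unless both point to the same neighbor. Decisive positions determine whether the element belongs to the concept. Indeed, if one of them is a vertex of $\beta(s)$, then the other reveals the adjacency. If they point to different neighbors, then the two subtrees are disjoint and there is no adjacency.

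The next lemma says that locally consistent positions come from a single vertex.

**Lemma 8.** *Let $D$ be a subtree of $\mathcal T$, and let $p_s$ be a position at $s$ for each node $s$ of $D$. Suppose that, for each edge $ss'$ of $D$, some vertex has position $p_s$ at $s$ and $p_{s'}$ at $s'$. Then some vertex $v$ satisfies $\pi_s(v)=p_s$ for all $s\in D$.*

*Proof.* We first show the following.

$(*)$ If $\pi_s(v)=\pi_s(v')$ and this position does not point to the neighbor $s'$, then $\pi_{s'}(v)=\pi_{s'}(v')$.

If $v\in\beta(s)$, then $v=v'$. Otherwise, both vertices point from $s'$ to $s$. For a neighbor $u\in\beta(s')$ of $v$, the subtree $\mathcal T_u$ contains $s'$ and meets $\mathcal T_v$, so it contains $s$. Thus, $N(v)\cap\beta(s')=N(v)\cap\beta(s)\cap\beta(s')$. The same holds for $v'$, which proves $(*)$.

No vertex points both from $s$ to $s'$ and from $s'$ to $s$. So, by following the directions of the positions $p_s$ inside $D$, we reach a node $s_0$ such that $p_{s_0}$ points to no neighbor in $D$. Choose $v$ with $\pi_{s_0}(v)=p_{s_0}$, and root $D$ at $s_0$. The vertex $v$ never points from a node of $D$ to a child, as it would then point from $s_0$ to a child. By the hypothesis and $(*)$, the equality $\pi_s(v)=p_s$ passes from each node to its children. ∎

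We can now describe the dynamic program. A *token* at $s$ consists of a concept position, called its *head*, and a list of at most $k$ element positions, each with a sign $+$ or $-$. A token $\tau$ *refutes* a token $\tau'$ if some entry of $\tau$ and the head of $\tau'$ are decisive and contradict the sign of the entry. That is, they determine non-membership and the sign is $+$, or membership and the sign is $-$.

A *state* at $s$ is a list of at most $M$ tokens together with a *mark* in $N_{\mathcal T}[s]$ for each pair of them. Intuitively, the mark shows where to look for a refutation. We require:

- **(S1)** Each concept in $\beta(s)$ is the head of a token.
- **(S2)** No token refutes itself.
- **(S3)** If a pair is marked $s$, then one of its tokens refutes the other.

States at adjacent nodes $s,s'$ are *compatible* if there is a matching between some of their tokens such that the following hold, also with $s$ and $s'$ exchanged.

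- **(C1)** Matched tokens have the same sequence of signs. In each coordinate (the head or a list entry), their two positions are $\pi_s(v)$ and $\pi_{s'}(v)$ for a common vertex $v$.
- **(C2)** If a token at $s$ is unmatched, then its head is not a vertex of $\beta(s')$, and it has an entry with sign $+$ whose position is not a vertex of $\beta(s')$.
- **(C3)** If a pair at $s$ is marked $s'$, then both its tokens are matched, and the pair of their partners is not marked $s$.

**Lemma 9.** *We have $\mathrm{NCTD}(\mathcal C)\le k$ if and only if one can choose a state at each node so that adjacent states are compatible. The same holds for $\mathrm{NCTD}^+$ if only the sign $+$ is allowed.*

*Proof.* For the first direction, let $T$ be an NCTM of size at most $k$. For each concept $C$, define
$$D_C:=\mathcal T_C\cup\bigcap_{x\in T^+(C)}\mathcal T_x,$$
where an intersection over no elements is $\mathcal T$. This is a subtree. Indeed, if the intersection is non-empty, then $\mathcal T_C$ and the subtrees $\mathcal T_x$ pairwise intersect, so they share a node by the Helly property. By Lemma 7, each node lies in at most $M$ of the subtrees $D_C$. By definition,
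$$s'\notin D_C\quad\Longrightarrow\quad C\notin\beta(s')\ \text{ and }\ T^+(C)\not\subseteq\beta(s').\tag{2}$$

Order each teaching set. At each $s\in D_C$, create a token with head $\pi_s(C)$ that lists the positions of the examples in $T(C)$ with their true labels as signs. Across each edge, match the tokens of the same concept. Then (S1), (S2), and (C1) hold, and (C2) follows from (2).

To define the marks, take distinct concepts $C,C'$ with $D_C\cap D_{C'}\ne\emptyset$. Without loss of generality, some $x\in T(C)$ distinguishes them. Let $s$ be a node of $D_C\cap D_{C'}$ closest to $\mathcal T_{C'}$. We claim that the token of $C$ refutes that of $C'$ at $s$.

**Case 1:** $C'\in\beta(s)$. The positions of $x$ and $C'$ are decisive, and $x$ gives the refutation.

**Case 2:** $C'$ points from $s$ to a neighbor $s'$. Since $D_{C'}$ is connected and contains $\mathcal T_{C'}$, it contains $s'$. By the choice of $s$, we have $s'\notin D_C$. Hence, $D_C$ lies in the $s$-side, and (2) gives an element $y\in T^+(C)\setminus\beta(s')$. The subtree $\mathcal T_y$ meets $\mathcal T_C$ and avoids $s'$, so it also lies in the $s$-side. Thus, $y\notin C'$ and the positions of $y$ and $C'$ are decisive, so $y$ gives the refutation.

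Mark the pair with $s$ at $s$. At every other node of $D_C\cap D_{C'}$, mark it with the next node on the path to $s$. Then (S3) and (C3) hold.

For the reverse direction, take compatible states and fix a witnessing matching on each edge of $\mathcal T$. The matchings form a graph on all the tokens, whose components we call *threads*. A path in this graph projects to a walk in $\mathcal T$ that never immediately reverses an edge. Hence, a thread has at most one token at each node, and its nodes form a subtree.

For each concept $C$, use (S1) to choose a thread containing a token with head $C$, and let $D_C$ be its subtree. By (C1) and (C2), the thread continues along every edge of $\mathcal T_C$, so $\mathcal T_C\subseteq D_C$.

Apply Lemma 8 to each coordinate of the thread. Its heads are the positions of one concept, which must be $C$. In particular, distinct concepts have distinct threads. Its list entries are the positions of fixed elements $x_1,\dots,x_j$ with $j\le k$, and we set $T(C):=\{x_1,\dots,x_j\}$. At a node of $\mathcal T_C$, every entry is decisive with the head. So, by (S2), the sign of $x_i$ is $+$ exactly when $x_i\in C$.

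It remains to show that any two distinct concepts $C,C'$ are distinguished.

**Case 1:** $D_C\cap D_{C'}=\emptyset$. Let $ss'$ be the first edge of the shortest path from $D_C$ to $D_{C'}$, with $s\in D_C$. The token of $C$ at $s$ is unmatched on this edge. By (C2), some $x\in T^+(C)$ is not in $\beta(s)\cap\beta(s')$. As $\mathcal T_x$ meets $\mathcal T_C$, it lies in the $s$-side, whereas $\mathcal T_{C'}$ lies in the $s'$-side. Thus, $x\in C\setminus C'$.

**Case 2:** $D_C\cap D_{C'}\ne\emptyset$. Start at a common node and follow the marks of the pair of tokens of $C$ and $C'$. By (C3), this walk stays in $D_C\cap D_{C'}$ and never immediately reverses an edge. It therefore ends at a node $s$ where the pair is marked $s$. By (S3), one token refutes the other there. Since the positions and signs are correct, the corresponding example distinguishes $C$ and $C'$.

Hence, $T$ is an NCTM. In both directions the signs are the true labels, which gives the statement for $\mathrm{NCTD}^+$. ∎

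*Proof of Theorem 6.* In polynomial time, compute $\pi_s(v)$ for all nodes $s$ and vertices $v$. Each node has $2^{O(w)}$ positions, and thus $2^{O(kw)}$ possible tokens. As $M\ge kw$, it has $2^{O(kwM)}\cdot4^{M^2}=2^{O(M^2)}$ states. Compatibility of two states is tested by trying at most $(M+1)^M$ matchings.

Root $\mathcal T$ and process it from the leaves up. At each node, keep the states that are compatible with some kept state of each child. By Lemma 9, the answer is YES if and only if a state is kept at the root. The running time is $2^{O(M^2)}\cdot n^{O(1)}=2^{(2+w/k)^{O(k)}}\cdot n^{O(1)}$. ∎

The remaining proofs use Theorems 11 and 12, which are proved independently in Section 4.

*Proof of Theorem 5.* Let $t:=\mathtt{tw}(G)$, and compute the degeneracy $d\le t$ of $G$. If $k\ge1+\lfloor\log(d+1)\rfloor$, then answer YES by Theorem 11. Otherwise, $k\le\log(t+1)$.

Compute a tree decomposition of $G$ of width at most $2t+1$ in $2^{O(t)}\cdot|V(G)|$ time [Kor21]. Fix one center for each set in $\mathcal B$, and add that set to every bag containing its center. This gives a tree decomposition of $I(\mathcal B)$ with bags of size at most $w:=4t+4$. Now apply Theorem 6, noting that $(2+w/k)^{O(k)}=t^{O(\log t)}$. ∎

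**Corollary 10.** *For any concept class $\mathcal C$, both $\mathrm{NCTD}(\mathcal C)$ and $\mathrm{NCTD}^+(\mathcal C)$ can be computed in $2^{2^{O(t)}}\cdot(|X|+|\mathcal C|)^{O(1)}$ time, where $t=\mathtt{tw}(I(\mathcal C))$. In particular, N-NCTD$^+$ can be solved in $2^{2^{O(\mathtt{tw}(G))}}\cdot|V(G)|^{O(1)}$ time.*

*Proof.* Both dimensions are $0$ exactly when $|\mathcal C|\le1$. Otherwise, compute a decomposition with $w\le2t+2$ [Kor21], and apply Theorem 6 with $k=1,2,\dots$ until the answer is YES. By Theorem 12, we have $k\le2t$ throughout, so $(2+w/k)^k\le2^k\mathrm e^{w/2}=2^{O(t)}$. The last claim follows from $\mathtt{tw}(I(\mathcal B))\le2\,\mathtt{tw}(G)+1$, which holds by the construction in the previous proof. ∎

## 4 Combinatorial Upper Bounds for Sparse Graphs

We finish with the two bounds on the solution size. Both use recursive teaching. Suppose that every non-empty subfamily $\mathcal F$ of a class has a member that differs from each other member of $\mathcal F$ on one fixed set of at most $k$ examples. Assign this set to it, remove it, and repeat. The result is an NCTM of size at most $k$, since each pair is distinguished by an example of the concept removed first.

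The first proof combines the choice of a low-degree vertex as an example, used for planar graphs in [KK26], with the standard halving argument (see [DFSZ14]).

**Theorem 11.** *If $\mathcal B$ is a set of closed neighborhoods in a $d$-degenerate graph, then $\mathrm{NCTD}(\mathcal B)\le1+\lfloor\log(d+1)\rfloor$.*

*Proof.* Let $\emptyset\ne\mathcal F\subseteq\mathcal B$, and fix one center for each member. Some center $v$ is adjacent to at most $d$ other centers. The positive example $v$ is then consistent with between $1$ and $d+1$ members of $\mathcal F$. While at least two members are consistent with the chosen examples, choose a vertex on which they disagree and give it a least frequent label. Each step keeps at least one member and at most half of them. After at most $\lfloor\log(d+1)\rfloor$ steps, exactly one remains. ∎

**Theorem 12.** *If $I(\mathcal C)$ has treewidth $t\geq 1$, then $\mathrm{NCTD}(\mathcal C)\le\mathrm{NCTD}^+(\mathcal C)\le2t$.*

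*Proof.* Let $\emptyset\ne\mathcal F\subseteq\mathcal C$. While at least two members remain, choose an element that lies in some but not all of them, and keep those containing it. The chosen elements are distinct. As $I(\mathcal C)$ has no $K_{t+1,t+1}$ subgraph, at most $t$ members remain after $t+1$ steps. At most $t-1$ further steps leave a single member, and all the chosen examples are positive for it. ∎

## 5 Conclusion

We showed that non-clashing teaching of closed neighborhoods is fixed-parameter tractable parameterized by the treewidth when negative examples are allowed, and we determined the optimal running time under the ETH. Negative examples reduce the solution size to $O(\log\mathtt{tw})$, which is why the general problem admits a faster algorithm than its positive variant. Our results do not decide whether computing the NCTD of balls is FPT parameterized by the vertex integrity. It would also be interesting to know whether the hardness for bounded clique-width persists for $k=1$.

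## References

- [BKM26] S. Bhore, L. Khazaliya, and F. Mc Inerney. Non-clashing teaching in graphs: Algorithms, complexity, and bounds. *ICLR*, 2026. arXiv:2602.00657.
- [CCMR24] J. Chalopin, V. Chepoi, F. Mc Inerney, and S. Ratel. Non-clashing teaching maps for balls in graphs. *COLT*, 2024.
- [CO00] B. Courcelle and S. Olariu. Upper bounds to the clique width of graphs. *Discrete Appl. Math.*, 101, 2000.
- [DFSZ14] T. Doliwa, G. Fan, H. U. Simon, and S. Zilles. Recursive teaching dimension, VC-dimension and sample compression. *JMLR*, 15, 2014.
- [FGK+24] F. Foucaud, E. Galby, L. Khazaliya, S. Li, F. Mc Inerney, R. Sharma, and P. Tale. Problems in NP can admit double-exponential lower bounds when parameterized by treewidth or vertex cover. *ICALP*, 2024.
- [FKS+23] S. Fallat, D. Kirkpatrick, H. U. Simon, A. Soltani, and S. Zilles. On batch teaching without collusion. *JMLR*, 24, 2023.
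- [GJ79] M. R. Garey and D. S. Johnson. *Computers and Intractability*. Freeman, 1979.
- [GKMR25] R. Ganian, L. Khazaliya, F. Mc Inerney, and M. Rocton. The computational complexity of positive non-clashing teaching in graphs. *ICLR*, 2025.
- [GM96] S. A. Goldman and H. D. Mathias. Teaching a smarter learner. *J. Comput. Syst. Sci.*, 52, 1996.
- [KK26] L. Khazaliya and C. Kuske. On collusion-free teaching in planar graphs. arXiv:2610.18714, 2026.
- [KLM09] M. Kamiński, V. V. Lozin, and M. Milanič. Recent developments on graphs of bounded clique-width. *Discrete Appl. Math.*, 157, 2009.
- [Kor21] T. Korhonen. A single-exponential time 2-approximation algorithm for treewidth. *FOCS*, 2021.
- [KS64] W. H. Kautz and R. C. Singleton. Nonrandom binary superimposed codes. *IEEE Trans. Inf. Theory*, 10, 1964.
- [KSZ19] D. Kirkpatrick, H. U. Simon, and S. Zilles. Optimal collusion-free teaching. *ALT*, 2019.
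- [Tov84] C. A. Tovey. A simplified NP-complete satisfiability problem. *Discrete Appl. Math.*, 8, 1984.
- [Tuz87] Zs. Tuza. Inequalities for two set systems with prescribed intersections. *Graphs Combin.*, 3, 1987.
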